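\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}

\title{Stochastic Multiplicative Weights in Zero-Sum Games:\\ Pure Strategies in the Last Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

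\begin{abstract}
Suppose that the agents of a zero-sum game run multiplicative weights updates (MWU) with fixed learning rates and observe each other's sampled actions. Bailey, Nagarajan and Piliouras proved, for two agents and small learning rates, that the \emph{time-average} of the distributions of the strategies concentrates on pure profiles. We remove the time-average. In any network zero-sum game with rational payoffs whose subgames have unique equilibria, and for all learning rates, the strategy profile in round $t$ is within $\varepsilon$ of a pure profile with probability $1-O(t^{-\alpha}\log(2/\varepsilon))$. The exponent $\alpha>0$ depends only on the size of the support of the equilibrium. Unless the equilibrium is pure, the convergence is not almost sure and no exponent above $1/2$ is possible. The main step is to show that, on the support of the equilibrium, the Markov chain of MWU is asymptotically periodic in total variation.
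\end{abstract}

\section{Introduction}

The classical theory of learning in zero-sum games describes averages. When agents run Multiplicative Weights Update (MWU) with suitable learning rates, their average strategies approach the Nash equilibria \cite{FS99,CL06}. The strategies of individual rounds behave differently. If the learning rates are fixed and the agents observe expected payoffs, then the iterates move away from an interior equilibrium and toward the boundary of the strategy space \cite{BP18,Cheung18}.

Bailey, Nagarajan and Piliouras \cite{BNP21} studied the stochastic version, in which each agent samples an action and the others respond to that sample. Their main theorem concerns two agents, a payoff matrix with distinct entries, and small learning rates. It says that if the distributions of the first $T$ strategy profiles are averaged, then every limit point of these averages is supported on pure profiles.

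Several related results are known. For the same process in general games, d'Andrea, Gensbittel and Renault \cite{DGR24} show that the conditional probability of playing a strict equilibrium tends to $0$ or $1$. They also identify the possible limits of convergent trajectories and prove convergence in strong coordination games. Cauvin, Legacci and Mertikopoulos \cite{CLM25} study regularized learning in continuous time with external noise that never vanishes, and show that each agent comes close to a pure strategy infinitely often. Muthukumar, Phade and Sahai \cite{MPS20} show that sampling prevents a large class of optimal no-regret algorithms from converging to the mixed equilibrium of a $2\times2$ game.

None of these results says that the profile in a \emph{given} late round is likely to be nearly pure when the equilibrium is mixed. In such a game the agents change their favorite actions forever, and some agent is far from pure during every change. A theorem about time-averages makes these changes rare. It still allows them to take place at predictable times, and along such times the distribution of the strategies would stay away from the pure profiles. Moreover, sampling noise vanishes near pure profiles, so the process is almost deterministic in most rounds. We therefore ask:

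\medskip
\textit{Does stochastic MWU play nearly pure strategies, with high probability, in each sufficiently late round?}
\medskip

{\bf Our results and techniques.}
We answer this question for rational games that satisfy a generic condition, namely that each subgame has a unique equilibrium. For any number of agents and all learning rates, {\bf the distance from the last iterate to the pure profiles tends to zero in probability, at a polynomial rate} (Theorem \ref{thm:main}). With probability tending to one the distance is even below $\exp(-t^{c})$ for some $c>0$. If the equilibrium is not pure, then almost sure convergence fails and the expected distance cannot decay faster than $t^{-1/2}$ (Theorem \ref{thm:limits}).

The main theorem of \cite{BNP21} is stated for real payoffs and under a weaker generic condition. For that larger class we obtain only the time-average statement, which we extend to networks and all learning rates (Theorem \ref{thm:average}). This is a preparatory step. It adapts the induction of Robinson \cite{Rob51} and Shapiro \cite{Sha58} for fictitious play. The resemblance between fictitious play and learning with fixed step sizes has been used before, for example in \cite{BP19,LPSW25}.

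The new ingredient is a coupling of two copies of the process, one of which runs $p$ rounds behind the other (Theorem \ref{thm:overlap}). The difficulty is that play can cycle inside a subgame for an unbounded time, as it does in the slow instances of fictitious play \cite{DP14,ALW26}. A direct coupling loses a constant factor in every cycle, whereas ours loses a constant factor in total. We then apply the decomposition behind the zero-two law of Ornstein and Sucheston \cite{OS70} and Foguel \cite{Fog76}. It shows that the distributions in rounds $t$ and $t+p$ become indistinguishable (Theorem \ref{thm:periodic}), so that the distribution in a single round is itself close to a time-average.

\section{Preliminaries \& Model}\label{sec:model}

\subsection{Network Zero-Sum Games}

There are $N\ge2$ agents with disjoint finite action sets $\cS_1,\dots,\cS_N$. We write $\cI=\bigcup_i\cS_i$ for the set of all actions and $\cS=\prod_i\cS_i$ for the set of pure profiles. A profile $s$ is identified with the vector $e_s=\sum_i e_{s_i}\in\R^{\cI}$. The set $\cX$ of mixed profiles is the convex hull of these vectors.

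The payoff matrices satisfy $A^{(ij)}=-[A^{(ji)}]^\intercal$. We collect them in one skew-symmetric matrix $A\in\R^{\cI\times\cI}$ with zero diagonal blocks, so that $(Ax)_a$ is the payoff of action $a$ against the profile $x$. The game is \emph{rational} if $A$ has rational entries.

A \emph{subgame} is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq\cS_i$, with the payoffs inherited from $A$. The whole game counts as a subgame. We write $s\in B$ for its profiles, $a\in B$ for its actions, and $\cX_B$ for its mixed profiles. Let $V_B$ be the space of vectors that are supported on the actions of $B$ and sum to zero on each $B_i$. Its dimension is $\dim B=\sum_i(|B_i|-1)$. We set $D=\dim\cS$ and assume $D\ge1$. A vector is \emph{level on $B$} if it is constant on each $B_i$, that is, if it is orthogonal to $V_B$.

\begin{definition}
A game is \emph{tie-free} if, for each profile $s$ and agent $i$, the payoffs $(Ae_s)_a$, $a\in\cS_i$, are distinct. It is \emph{nondegenerate} if each subgame has exactly one Nash equilibrium.
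\end{definition}

The games in the main theorem of \cite{BNP21} are tie-free. Being tie-free means that the subgames of dimension one have unique equilibria, and nondegeneracy asks for the same in every dimension. Matching Pennies and Rock-Paper-Scissors are nondegenerate. On any network without isolated agents, the degenerate games lie in the zero set of a nonzero polynomial (Lemma \ref{lem:generic}). Hence a game whose edge payoffs are drawn independently and uniformly from $\{-n,\dots,n\}$ is nondegenerate with probability $1-O(1/n)$.

\subsection{Stochastic MWU}

Fix learning rates $\eta_i>0$ and an initial payoff vector $Y^0=y^0\in\R^{\cI}$. Neither has to be rational. In round $t\ge0$ the agents independently sample actions $s_i^t$ from their mixed strategies, where
\begin{equation}\label{eq:mwu}\tag{Stochastic MWU}
X^t_a=\frac{\exp(\eta_iY^t_a)}{\sum_{b\in\cS_i}\exp(\eta_iY^t_b)}\quad(a\in\cS_i),
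\qquad Y^{t+1}=Y^t+Ae_{s^t}.
\end{equation}
Every fully mixed initial profile arises from some $y^0$. We write $\Prob_y$ and $\E_y$ when $Y^0=y$, and put $\eta=\min_i\eta_i$. The quantity we study is
\begin{equation}\tag{Impurity}
\rho(x)=\sum_{i}\Big(1-\max_{a\in\cS_i}x_a\Big),
\end{equation}
which is half the $\ell_1$-distance from $x$ to the nearest pure profile.

\subsection{Energy and Deficits}

For a subgame $B$ and an action $a\in B_i$, define
\begin{equation}\tag{Energy and Deficit}
H_B(y)=\sum_j\max_{b\in B_j}y_b,\qquad \Delta^B_a(y)=\max_{b\in B_i}y_b-y_a .
\end{equation}
When $B=\cS$ we write $H$ and $\Delta_a$. The word \emph{deficit} always refers to $\Delta_a$. A profile is \emph{leading} if all of its actions have deficit zero. Put $r_B(y)=\max_{a\in B}\Delta_a(y)$ and $r=r_{\cS}$. Deficits control probabilities through
\begin{equation}\label{eq:prob}
|\cS_i|^{-1}e^{-\eta_i\Delta_a(Y^t)}\le X^t_a\le e^{-\eta\Delta_a(Y^t)}\qquad(a\in\cS_i).
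\end{equation}
Let $G=\max\{1,\max_s\|Ae_s\|_\infty\}$. In one round a deficit changes by at most $2G$, and $H$ changes by at most $NG$.

For $z\in\cX_B$, skew-symmetry gives $H_B(Az)\ge\ip{z}{Az}=0$, with equality exactly when $z$ is an equilibrium of $B$. In particular, the equilibria of a subgame form a convex set.

\subsection{The Markov Chain and Total Variation}

Two payoff vectors give the same mixed profile exactly when their difference is level on $\cS$. We identify such vectors and let $P$ be the transition kernel of the resulting Markov chain. Each measure $P^t(y,\cdot)$ has finite support. We use the distance $\|\mu-\nu\|_{\TV}=\sup_F|\mu(F)-\nu(F)|$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the game, the learning rates and any exponent that has been fixed. They depend on the initial vector only where we say so.

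\section{Pure Strategies on Average}

We first need a bound on time-averages that is uniform in the initial vector.

\begin{restatable}{theorem}{Average}\label{thm:average}
Consider \eqref{eq:mwu} with any learning rates in a tie-free network zero-sum game with real payoffs. For all $y\in\R^{\cI}$ and $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E_y\,\rho(X^t)\le C\,T^{-1/D}\log(T+1).
\]
\end{restatable}

The function $\rho$ is continuous on the compact set $\cX$ and vanishes only at pure profiles. So the averaged distributions have limit points, and all of them are supported on pure profiles. This recovers the main theorem of \cite{BNP21} without its restrictions on the number of agents and the learning rates.

The proof has two parts. The expected total impurity is at most a constant times the expected growth of the energy, up to an additive constant. Also, with high probability all sampled actions have deficit $O(\log T)$, and then Robinson's induction bounds the growth of the energy. The details are in Appendix \ref{app:average}.

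\section{Pure Strategies in the Last Iterate}

We now state our main result.

\begin{restatable}{theorem}{Main}\label{thm:main}
Consider \eqref{eq:mwu} with any learning rates and any initial vector in a nondegenerate rational network zero-sum game. Let $B^*$ be the support of its equilibrium, let $d=\max\{1,\dim B^*\}$, and let $0<\alpha<1/(2d^2)$. There is a constant $C$, which may depend on $y^0$, such that for every $t\ge1$:
\begin{enumerate}
\item $\E\,\rho(X^t)\le C\,t^{-\alpha}$;
\item $\Prob\big(\rho(X^t)\ge\varepsilon\big)\le C\,t^{-\alpha}\log(2/\varepsilon)$ for every $\varepsilon\in(0,1)$;
\item $\Prob\big(s^t=s^{t+1}=\dots=s^{t+n}\big)\ge1-C\,n\,t^{-\alpha}$ for every $n\ge1$.
\end{enumerate}
\end{restatable}

By the first statement, every limit point of the distributions of $X^t$ themselves is supported on pure profiles. By the second, $\rho(X^t)\le\exp(-t^{\alpha/2})$ with probability $1-O(t^{-\alpha/2})$. By the third, an observer who arrives in round $t$ will probably see a single profile repeated for polynomially many rounds. In Matching Pennies any $\alpha<1/8$ is allowed.

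Actions outside $B^*$ soon stop being played, so the essential case is that of a fully mixed equilibrium. There the proof also gives the following property of the chain.

\begin{restatable}{theorem}{Periodic}\label{thm:periodic}
Consider a nondegenerate rational network zero-sum game with a fully mixed equilibrium. There is an integer $p\ge1$, depending only on the game, such that for all learning rates, all $y^0$ and all $0<\beta<1/(2D)$,
\[
\|P^t(y^0,\cdot)-P^{t+p}(y^0,\cdot)\|_{\TV}=O(t^{-\beta}).
\]
\end{restatable}

\subsection{Constructing a Time Shift in the Dual-space}

Both theorems rest on the next one. Its point is that $c$ does not depend on the state.

\begin{restatable}{theorem}{Overlap}\label{thm:overlap}
Consider a nondegenerate rational network zero-sum game with a fully mixed equilibrium. There is an integer $p\ge1$, depending only on the game, with the following property. For any learning rates there are $c,C>0$ such that
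\[
\|P^L(y,\cdot)-P^{L+p}(y,\cdot)\|_{\TV}\le1-c
\qquad\text{for all $y$ and all integers }L\ge C(1+r(y)).
\]
\end{restatable}

We describe the idea here and give the proof in Appendix \ref{app:coupling}. Let one copy of the process play a leading profile $p$ extra times. The payoff vectors of the two copies then differ by a bounded \emph{offset}, which we want to cancel. Whenever two actions $a,b$ of one agent both have bounded deficits, one copy can play $a$ while the other plays $b$. This has probability bounded below, and it changes the offset by $A(e_a-e_b)$. Within $O(1+r(y))$ rounds every action comes close to the lead, which provides enough such exchanges.

Between exchanges the copies have to make the same choices although their payoff vectors differ. Suppose that play cycles for a long time in a subgame $B$. If $B$ has a fully mixed equilibrium, we use an early cycle to make the offset level on $B$. The two copies then have the same conditional probabilities on $B$, so the following cycles together lose only a constant factor. Shortly before play can leave $B$, we use one more cycle to restore the old offset. Nondegeneracy makes that moment predictable. If $B$ has no fully mixed equilibrium, we show that play goes through all its actions only a bounded number of times. An induction over subgames combines the two cases.

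\subsection{From a Time Shift to the Last Iterate}

Let $1-1/D<\gamma<1$. Up to round $t$ the deficits are $O(t^\gamma)$ with high probability, so Theorem \ref{thm:overlap} applies about $t^{1-\gamma}$ times in succession. Each successful application delays the process by $0$ or $p$ rounds according to a fair coin. The distribution in round $t$ is therefore a mixture of time-averages over windows of length about $t^{(1-\gamma)/2}$. Theorem \ref{thm:average} applies to each window, since it is uniform in the initial vector. Appendix \ref{app:last} carries this out and proves Theorems \ref{thm:main} and \ref{thm:periodic}.

\section{Limits of the Convergence}

The mode of convergence in Theorem \ref{thm:main} cannot be strengthened to almost sure convergence, and the rate cannot be better than polynomial.

\begin{restatable}{theorem}{Limits}\label{thm:limits}
Consider \eqref{eq:mwu} with any learning rates and any initial vector in a nondegenerate network zero-sum game whose equilibrium is not pure. Then $\Prob(\rho(X^t)\to0)=0$, and $\sum_{t<T}\E\,\rho(X^t)=\Omega(\sqrt T)$.
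\end{restatable}

The proof is in Appendix \ref{app:limits}.

Some rationality assumption is also necessary for Theorem \ref{thm:periodic}. Take a nondegenerate game with a fully mixed equilibrium $x^*$, and suppose that two histories of lengths $t<t'$ lead to the same mixed profile. Let $z$ be the difference of their action counts divided by $t'-t$. Then $z$ is rational, $z-x^*\in V_{\cS}$, and $A(z-x^*)$ is level on $\cS$. Lemma \ref{lem:structure}(a) gives $z=x^*$. So if $x^*$ is irrational, the distributions in any two different rounds are mutually singular.

\section{Conclusion}

In nondegenerate rational network zero-sum games, stochastic MWU is nearly pure with high probability in each late round, whatever the learning rates. The noise in the rare mixed rounds is enough to randomize the times at which later mixed rounds occur.

We have not proved the last-iterate statement for irrational payoffs, or for tie-free games that are degenerate. For these games we have only Theorem \ref{thm:average}. The irrational case will need an argument that does not compare different rounds in total variation. The best exponent in Theorem \ref{thm:main} also remains open, and we have not estimated the constants, which may be very large.

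\appendix

\section{Energy Growth and Time-Averages}\label{app:average}

In this appendix the payoffs are real. For $\lambda\ge1$, a \emph{$\lambda$-path} of length $T$ is a sequence $y^{t+1}=y^t+Ae_{s^t}$, $0\le t<T$, in which every action of $s^t$ has deficit at most $\lambda$ at $y^t$. The next lemma is the argument of Robinson and Shapiro \cite{Rob51,Sha58}, arranged to be two-sided and uniform in $y^0$.

\begin{lemma}\label{lem:robinson}
Let $1\le k\le D$. If the profiles of a $\lambda$-path of length $T\ge1$ lie in a subgame of dimension at most $k$, then $|H(y^T)-H(y^0)|\le C\lambda T^{1-1/k}$.
\end{lemma}

\begin{proof}
The reversed sequence is a $(\lambda+2G)$-path for the game $-A$. So it suffices to prove the upper bound on $H(y^T)-H(y^0)$ for every game.

Let $B$ contain the profiles of the path, and let $z$ be an equilibrium of $B$ for the payoffs $-A$. Then $\ip{z}{Ae_s}=\ip{e_s}{-Az}\le0$ for $s\in B$. Hence
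\[
H(y^t)\le\ip{z}{y^t}+Nr_B(y^t)\le\ip{z}{y^0}+Nr_B(y^t)\le H(y^0)+Nr_B(y^t).
\]
If every action of $B$ is played in the $\ell$ rounds preceding time $t$, it follows that
\begin{equation}\label{eq:window}
H(y^t)\le H(y^0)+N(\lambda+2G\ell).
\end{equation}

Let $k=1$, so that at most two profiles occur. If only one occurs, take $B$ to be that profile and use \eqref{eq:window} with $\ell=1$. Otherwise use \eqref{eq:window} with $\ell=2$ just after the last change of profile, and apply the one-profile case to the rest of the path.

Let $k\ge2$. Cut the path into at most $2T^{1/k}$ windows of length at most $\ell=\lceil T^{1-1/k}\rceil$. Apply \eqref{eq:window} at the end of the last window in which every action of $B$ is played, if there is such a window. Each remaining window lies in a proper subgame of $B$. By induction it raises $H$ by at most $C\lambda\ell^{1-1/(k-1)}\le 2C\lambda T^{1-2/k}$. Summing these bounds proves the lemma.
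\end{proof}

By \eqref{eq:prob}, in any round an action of deficit above $\lambda$ is sampled with conditional probability at most $|\cI|e^{-\eta\lambda}$. Thus, for every $y$,
\begin{equation}\label{eq:good}
\Prob_y(\text{the first $T$ rounds form a $\lambda$-path})\ge1-|\cI|Te^{-\eta\lambda}.
\end{equation}
The same union bound shows that, with probability at least $1/2$, the actions sampled in round $t$ have deficits at most $C\log(t+2)$ for all $t$. So for each $\gamma\in(1-1/D,1)$ and every $y$, Lemma \ref{lem:robinson} gives
\begin{equation}\label{eq:alltimes}
\Prob_y\big(|H(Y^t)-H(y)|\le Ct^\gamma\text{ for all }t\ge0\big)\ge1/2 .
\end{equation}
This also holds for MWU run in any subgame $B$, with $H_B$ in place of $H$ and with the same $\gamma$.

\Average*

\begin{proof}
Let $\Phi(y)=\sum_i\eta_i^{-1}\log\sum_{a\in\cS_i}e^{\eta_iy_a}$, so that $|\Phi-H|\le C$. Write $x=X^t$ and $\xi=Ae_{s^t}$, and let $\bar\xi_i=\sum_{a\in\cS_i}x_a\xi_a$. Since $\xi$ is bounded,
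\[
\Phi(Y^{t+1})-\Phi(Y^t)-\ip{x}{\xi}
=\sum_i\frac1{\eta_i}\log\sum_{a\in\cS_i}x_ae^{\eta_i(\xi_a-\bar\xi_i)}
\ge c\sum_i\sum_{a\in\cS_i}x_a(\xi_a-\bar\xi_i)^2 .
\]
The inner sum on the right equals $\frac12\sum_{a,b\in\cS_i}x_ax_b(\xi_a-\xi_b)^2$. As the game is tie-free, this is at least $c(1-\sum_{a\in\cS_i}x_a^2)\ge c(1-\max_{a\in\cS_i}x_a)$. The conditional mean of $\ip{x}{\xi}$ given $Y^t$ is $\ip{x}{Ax}=0$. Summing over $t$ gives
\[
c\sum_{t<T}\E_y\,\rho(X^t)\le \E_y[H(Y^T)-H(y)]+C .
\]
Use \eqref{eq:good} with $\lambda=1+2\eta^{-1}\log(T+1)$. On the event in \eqref{eq:good} apply Lemma \ref{lem:robinson} with $k=D$, and off it use $|H(Y^T)-H(y)|\le NGT$. The right side is then at most $CT^{1-1/D}\log(T+1)$.
\end{proof}

\section{Subgames of a Nondegenerate Game}\label{app:structure}

We start with an observation about arbitrary network zero-sum games. If a subgame has two equilibria, then by convexity it has two equilibria $z\ne z'$ with the same support $U$. Both $Az$ and $Az'$ are level on $U$. Conversely, any $z\in\cX_U$ with $Az$ level on $U$ is an equilibrium of $U$ for both $A$ and $-A$. Therefore \emph{$A$ is nondegenerate if and only if $-A$ is, and the two games have the same subgames with fully mixed equilibria}.

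\begin{lemma}\label{lem:generic}
Fix the action sets and a graph on the agents without isolated vertices. Among the zero-sum games with $A^{(ij)}=0$ for all non-edges $ij$, the degenerate ones lie in the zero set of a nonzero polynomial.
\end{lemma}

\begin{proof}
For a degenerate game take $U,z,z'$ as above and put $v=z-z'$. Then
\begin{equation}\label{eq:bad}
0\ne v\in V_U,\qquad\ip{v}{Ax}=0\quad\text{for all }x\in\cX_U .
\end{equation}
Indeed, $\ip{v}{Az}=0$ and $\ip{v}{A(x-z)}=-\ip{x-z}{Av}=0$. The same reasoning gives \eqref{eq:bad} for every nonzero $v$ in the kernel of the form $\ip{\cdot}{A\,\cdot}$ on $V_U$. Call $A$ \emph{bad for $U$} if this kernel is nonzero and all its nonzero elements satisfy \eqref{eq:bad}.

For each agent $i$ choose a neighbor $j(i)$. Given $h\in\R^{\cI}$, form $A_h$ by adding $h_a$ to row $a$ of $A^{(i\,j(i))}$ for all $i$ and $a\in\cS_i$, and making the opposite changes in the transposed blocks. This does not change the form on $V_U$, while $\ip{v}{A_hx}=\ip{v}{Ax}+\ip{v}{h}$ for $v\in V_U$ and $x\in\cX_U$. So for each $A$, the vectors $h$ for which $A_h$ is bad for $U$ lie in a hyperplane. By Fubini's theorem the bad games have measure zero. They form a semialgebraic set, and a semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. There are finitely many $U$.
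\end{proof}

From now on the game is nondegenerate. Let $z^B$ be the equilibrium of the subgame $B$. We call $B$ \emph{balanced} if $z^B_a>0$ for all $a\in B$. A single profile is balanced, and so is the support of any $z^B$.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] If $B$ is balanced, the skew-symmetric form $\ip{\cdot}{A\,\cdot}$ is nonsingular on $V_B$. In particular $\dim B$ is even.
\item[(b)] Let $B$ be balanced, let $a\notin B$, and let $B'$ be $B$ with the action $a$ added. There are $w^a\in V_{B'}$ with $w^a_a=1$, and $\kappa_a\ne0$, such that $\ip{w^a}{Az}=\kappa_a$ for all $z\in\cX_B$.
\item[(c)] If $B$ is unbalanced, then $\Delta^B_a(Az^B)>0$ for every $a\in B$ with $z^B_a=0$. Moreover, there is $w\in V_B$ with $\ip{w}{Ae_s}\ge1$ for all $s\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $0\ne v\in V_B$ and $Av$ is level on $B$, then $z^B+\epsilon v$ is a second equilibrium of $B$ for small $\epsilon>0$.

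(b) Let $b\in B$ belong to the same agent as $a$. By (a) there is $v\in V_B$ such that $w^a=e_a-e_b+v$ has $Aw^a$ level on $B$. By skew-symmetry $\ip{w^a}{Az}$ takes one value $\kappa_a$ on $\cX_B$. Suppose $\kappa_a=0$. Then both $Az^B$ and $Aw^a$ are orthogonal to $V_{B'}=V_B\oplus\R w^a$. So $z^B+\epsilon w^a$ is an equilibrium of $B'$ for all small $\epsilon\ge0$, a contradiction.

(c) Apply (b) to the support $U$ of $z^B$, noting that $z^U=z^B$. Since $Az^B$ is level on $U$ and the actions of $U$ are best responses in $B$, we get $\Delta^B_a(Az^B)=-\kappa_a\ne0$. Consequently no $z\in\cX_B$ has $Az$ level on $B$, because such a $z$ would equal $z^B$. The orthogonal projection of $A\cX_B$ onto $V_B$ is thus a compact convex set that misses the origin. A separating functional, suitably scaled, gives $w$.
\end{proof}

For a finite sequence $\pi$ of profiles, let $|\pi|$ be its length and $e_\pi$ the sum of the vectors $e_s$ over its terms. The next lemma says that a long sequence with little change of energy must resemble the equilibrium.

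\begin{lemma}\label{lem:drift}
There is $c_0>0$, and for each unbalanced $B$ an action $a^-(B)\in B$, with the following properties. Let $\pi$ be a sequence of $T\ge1$ profiles of a subgame $B$, let $y'=y+Ae_\pi$, and let $h=|H(y')-H(y)|$.
\begin{enumerate}
\item[(a)] If $B$ is balanced and $\pi$ omits an action of $B$, then $c_0T\le Nr_B(y)+h$.
\item[(b)] If $a\in B$ and $z^B_a=0$, then $c_0T\le(N+1)r_B(y)+h+\Delta_a(y')$.
\item[(c)] If $B$ is unbalanced and $a=a^-(B)$, then $c_0T\le(N+1)r_B(y')+h+\Delta_a(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=e_\pi/T\in\cX_B$. Each coordinate of $y$ in $B_i$ is within $r_B(y)$ of the largest coordinate of $y$ in $\cS_i$. Hence
\[
T\,H_B(Az)\le Nr_B(y)+h,\qquad T\,\Delta^B_a(Az)\le r_B(y)+\Delta_a(y')\quad(a\in B).
\]
On $\cX_B$ the continuous function $H_B(Az)$ is nonnegative and vanishes only at $z^B$. If $B$ is balanced, it therefore has a positive lower bound on the profiles that omit an action. This gives (a). In (b), Lemma \ref{lem:structure}(c) shows that $H_B(Az)+\Delta_a^B(Az)$ has a positive minimum on $\cX_B$, and we add the two inequalities. For (c), apply (b) to the game $-A$, in which $\pi$ leads from $y'$ to $y$. We take for $a^-(B)$ an action of $B$ outside the support of the equilibrium of $B$ in that game.
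\end{proof}

For balanced $B$ we also use an unregularized version of the Fenchel coupling of \cite{MPP18,BNP21}:
\begin{equation}\label{eq:f}
f_B(y)=1+H(y)-\ip{z^B}{y}=1+\sum_{a\in B}z^B_a\Delta_a(y).
\end{equation}
The second expression shows that $f_B\ge1$ and that $f_B$ is within constant factors of $1+r_B$. Since $Az^B$ is level on $B$, we have $\ip{z^B}{Ae_s}=-\ip{z^B}{Az^B}=0$ for $s\in B$. So \emph{while profiles of $B$ are played, $f_B$ and $H$ change by the same amounts}.

\section{The Coupling in the Dual-space}\label{app:coupling}

Here the game is nondegenerate and rational. Multiplying $A$ and $y^0$ by a common denominator of $A$, and dividing the learning rates by it, does not change $X^t$. So we assume that $A$ has integer entries. Fix $\gamma\in(1-1/D,1)$.

For each balanced $B$ of positive dimension, choose a basis of the lattice $V_B\cap\Z^{\cI}$. By Lemma \ref{lem:structure}(a), the matrix of $\ip{\cdot}{A\,\cdot}$ in this basis has a nonzero integer determinant. Let $q\ge1$ be a common multiple of these determinants. By Cramer's rule, if $B$ is balanced of dimension $k\ge1$ and $\delta\in q^k\Z^{\cI}$, there is a vector
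\begin{equation}\label{eq:cramer}
v_B(\delta)\in V_B\cap q^{k-1}\Z^{\cI}\quad\text{such that}\quad\delta+Av_B(\delta)\text{ is level on }B .
\end{equation}
If $k=0$, every vector is level on $B$ and we put $v_B(\delta)=0$.

\subsection{Positions and Moves}

It is convenient to express the coupling through an event that is supposed to distinguish the copies. Fix an integer $L\ge1$ and a set $F\subseteq\R^{\cI}$ that is invariant under adding vectors level on $\cS$. For $0\le t\le L$ put $g(t,y)=\Prob_y(Y^{L-t}\in F)$.

Let $\Pi$ be a family of sequences of at most $L-t$ profiles, none of which is an initial segment of another. Write $\Prob_y(\pi)$ for the probability that play from $y$ begins with $\pi$. The Markov property gives
\begin{equation}\label{eq:markov}
g(t,y)\ge\sum_{\pi\in\Pi}\Prob_y(\pi)\,g(t+|\pi|,\,y+Ae_\pi),
\end{equation}
and the same inequality holds with $1-g$ in place of $g$.

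A \emph{position} is a triple $(t,y,\cO)$, where $\cO\subset\Z^{\cI}$ is a finite nonempty set of \emph{offsets}. Its \emph{error} is
\[
\err(t,y,\cO)=1-g(t,y)+\sum_{\delta\in\cO}g(t,y+\delta).
\]
A small error means that $F$ distinguishes the copy at $y$ from all the copies at $y+\delta$. If some offset is level on $\cS$, the error is at least $1$.

\begin{definition}
Let $K\ge2$. A transition from $(t,y,\cO)$ to $(t',y',\cO')$, with $t\le t'\le L$, is a \emph{$K$-move in $B$} of duration $T=t'-t$ if:
\begin{enumerate}
\item[(M1)] $y'=y+Ae_\pi$ for a sequence $\pi$ of $T$ profiles of $B$;
\item[(M2)] $|H(y')-H(y)|\le KT^\gamma$;
\item[(M3)] $\err(t',y',\cO')\le K\err(t,y,\cO)$;
\item[(M4)] if $T\ge1$, every agent has an action in $B$ with deficit at most $K$ at $y'$.
\end{enumerate}
\end{definition}

A move in $B$ is also a move in every larger subgame. A $K$-move followed by a $K'$-move is a $KK'$-move. Discarding offsets is a move of duration zero.

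In this appendix constants may also depend on the offsets and on the parameters $J$ and $K_0$ below. \emph{They never depend on $L$, $F$, the time, the payoff vector, or the deadline introduced below.}

\begin{lemma}\label{lem:fork}
Given $K_0$, $J\ge1$ and $\cO$, there is $K$ with the following property. Let $s,s'\in B$ be profiles all of whose actions have deficit at most $K_0$ at $y$. Then the transitions from $(t,y,\cO)$ to
\begin{align*}
&\big(t+1,\ y+Ae_s,\ \cO\big),\tag{Step}\\
&\big(t+2J,\ y+JA(e_s+e_{s'}),\ \{\delta+jA(e_{s'}-e_s):\delta\in\cO,\ j\in\Z,\ |j|\le J\}\big)\tag{Fork}
\end{align*}
are $K$-moves in $B$, provided that they end by time $L$.
\end{lemma}

\begin{proof}
Only (M3) needs an argument. By \eqref{eq:prob}, every sequence of at most $2J$ profiles from $\{s,s'\}$ has probability at least $c$, both from $y$ and from each $y+\delta$. For a step, apply \eqref{eq:markov} to the single profile $s$. For a fork, apply it at $y$ to $J$ plays of $s$ followed by $J$ plays of $s'$. Apply it at $y+\delta$ to $J-j$ plays of $s$ followed by $J+j$ plays of $s'$. Each term of the new error is at most $1/c$ times a term of the old one, and the number of terms is bounded.
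\end{proof}

The next proposition carries offsets through an arbitrarily long stay in a subgame, at a bounded cost.

\begin{proposition}\label{prop:transport}
Let $B$ be a subgame of dimension $k$ and let $\cO\subset q^k\Z^{\cI}$. There is $K$ such that for every position $(t,y,\cO)$ and every integer \emph{deadline} $\theta\in[t,L]$, there is a $K$-move in $B$ to a position $(t',y',\cO)$ with $t'\le\theta$, at which either $t'=\theta$ or some action outside $B$ has deficit at most $K$.
\end{proposition}

We prove this by induction on $k$ in the next three subsections. Fix $B$ and assume the proposition for its proper subgames. When $k=0$ there are none, so the argument includes the base case. Put $q'=q^{\max\{k-1,0\}}$.

\subsection{Passes}

Let $J\ge0$ be an integer. A \emph{$J$-pass} in $B$ with deadline $\theta$ starts from a position with offsets $\cO\subset q'\Z^{\cI}$ and proceeds as follows.
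\begin{enumerate}
\item If the time is $\theta$, or an action outside $B$ has deficit zero, the pass is \emph{interrupted}. Otherwise make a step with a leading profile. Let $U$ be the subgame consisting of that profile.
\item If $U=B$, the pass is \emph{completed}. Otherwise apply Proposition \ref{prop:transport} to $U$, the current offsets and the deadline $\theta$. The pass is interrupted if this move ends at $\theta$, or if the action of bounded deficit that it provides is outside $B$.
\item Otherwise we have an action $a$ of $B$, not in $U$, with bounded deficit. The latest move of positive duration was a move in $U$. By (M4) there is thus a profile $s\in U$ whose actions have bounded deficits. Obtain $s'$ from $s$ by substituting $a$ for the action $b$ of the same agent.

If fewer than $2J$ rounds remain before $\theta$, the pass is interrupted. Otherwise, if $J\ge1$, make a fork with $s,s'$ and keep only the offsets obtained with $q'\mid j$. Add $a$ to $U$ and return to 2.
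\end{enumerate}
We call the positions at which these constituent moves begin or end the \emph{junctions} of the pass. A $0$-pass never changes the offsets.

\begin{lemma}\label{lem:pass}
Given $\cO$ and $J$, there is $K_1$ such that every $J$-pass has the following properties.
\begin{enumerate}
\item[(a)] The part between any two junctions is a $K_1$-move in $B$.
\item[(b)] If it is interrupted, it ends at a time in $[\theta-2J,\theta]$ or with an action outside $B$ of deficit at most $K_1$.
\item[(c)] If it is completed, each action of $B$ has deficit at most $K_1$ at some junction. Its duration $T$ is at least $1$, and $r_B\le(K_1+2G)T$ at both of its ends.
\item[(d)] If it is completed, its final offsets include $\delta+Av$ for all $\delta\in\cO$ and all $v\in V_B\cap q'\Z^{\cI}$ with $\|v\|_1\le J$.
\end{enumerate}
\end{lemma}

\begin{proof}
A pass consists of at most $2k+1$ moves. The sets of offsets that occur lie in $q'\Z^{\cI}$, so the induction hypothesis applies to them. They belong to a finite list determined by $\cO$ and $J$, so the constants of all the moves are bounded. This gives (a) and (b). It also gives (c), since an action has bounded deficit when it is selected for $U$, and deficits change by at most $2G$ per round.

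For (d), the pairs $\{a,b\}$ used in a completed pass form a spanning tree on each $B_i$. So $v$ is a linear combination of the corresponding vectors $e_a-e_b$. Each coefficient is the sum of the coordinates of $v$ on one side of an edge of a tree. It is therefore a multiple of $q'$ of absolute value at most $J$, and the fork for that edge provides it.
\end{proof}

\subsection{Unbalanced Subgames}

Suppose that $B$ is unbalanced. Perform $0$-passes until one is interrupted. By Lemma \ref{lem:pass}(a) and (b), Proposition \ref{prop:transport} follows once we bound the number $n$ of completed passes. We may assume $n\ge3$. For $0\le j<n$, let pass $j$ lead from $(t_j,y_j)$ to $(t_{j+1},y_{j+1})$, and let $T_j=t_{j+1}-t_j$.

Choose $T_*\ge1$ such that $K_1T^\gamma\le c_0T/2$ for $T\ge T_*$. Take $w$ from Lemma \ref{lem:structure}(c). If $T_j<T_*$, then Lemma \ref{lem:pass}(c) gives
\[
|\ip{w}{y_j}|\le\|w\|_1r_B(y_j)\le C .
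\]
But $\ip{w}{y_j}$ increases by at least $1$ in each pass. So only a bounded number of passes have $T_j<T_*$. Now take any two junctions $(t,y)$ and $(t',y')$ with $t\le t'$. Between them lie some whole passes and at most two partial ones. Adding up (M2) gives
\begin{equation}\label{eq:junction}
|H(y')-H(y)|\le\tfrac{c_0}2(t'-t)+C,
\end{equation}
where $C$ does not depend on $n$.

Fix $j$ with $1\le j\le n-2$, and an action $a\in B$ with $z^B_a=0$. Pass $n-1$ has a junction at which $a$ has deficit at most $K_1$. Apply Lemma \ref{lem:drift}(b) and \eqref{eq:junction} from $(t_j,y_j)$ to that junction. This yields
\[
\tfrac{c_0}2(t_{n-1}-t_j)\le(N+1)r_B(y_j)+C .
\]
Pass $0$ has a junction at which $a^-(B)$ has deficit at most $K_1$. Apply Lemma \ref{lem:drift}(c) and \eqref{eq:junction} from that junction to $(t_j,y_j)$. This yields
\[
\tfrac{c_0}2(t_j-t_1)\le(N+1)r_B(y_j)+C .
\]
Adding the two inequalities and using Lemma \ref{lem:pass}(c), we get $t_{n-1}-t_1\le CT_j$. Since $\sum_{j=1}^{n-2}T_j=t_{n-1}-t_1$, summing over $j$ gives $n-2\le C$. This proves Proposition \ref{prop:transport} for unbalanced $B$.

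\subsection{Balanced Subgames}

Suppose that $B$ is balanced, and write $f=f_B$. We first compare the duration of a pass with $f$.

\begin{lemma}\label{lem:duration}
\begin{enumerate}
\item[(a)] A $J$-pass from $y$, completed or not, lasts at most $Cf(y)$ rounds.
\item[(b)] If a completed $J$-pass of duration $T$ leads from $y$ to $y'$, then $f(y)$, $f(y')$ and $T$ are within constant factors of each other.
\item[(c)] For each $\Lambda>0$ there is a constant $m$ such that any $m$ consecutive completed $0$-passes together last more than $\Lambda$ times the largest value of $f$ at their endpoints.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider one of the moves in a proper subgame $U$, starting at $\tilde y$ and lasting $T\ge1$ rounds. Lemma \ref{lem:drift}(a) and (M2) give $c_0T\le Nr_B(\tilde y)+K_1T^\gamma$, so $T\le Cf(\tilde y)$. Steps and forks have bounded duration. As $f$ grows by at most $NG$ per round, each of the at most $2k+1$ moves multiplies $f$ by at most a constant. The claim follows.

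(b) Lemma \ref{lem:pass}(c) gives $f(y),f(y')\le CT$, and (a) gives $T\le Cf(y)$. By (M2),
\begin{equation}\label{eq:slow}
|f(y')-f(y)|\le K_1T^\gamma\le Cf(y)^\gamma .
\end{equation}
The right side is at most $f(y)/2+C$. Hence also $f(y)\le Cf(y')$.

(c) By \eqref{eq:slow} and (b), a completed pass changes $f^{1-\gamma}$ by at most a constant. Let $\phi$ be the largest value of $f$ at the $m+1$ endpoints. Then at least $\min\{m,c\phi^{1-\gamma}\}$ of the passes have an endpoint where $f\ge c\phi$. By (b), each of these lasts at least $c\phi$ rounds. Also, every pass lasts at least one round. So the total duration divided by $\phi$ is at least
\[
\max\big\{m/\phi,\ c\min\{m,\phi^{1-\gamma}\}\big\}\ge c\,m^{(1-\gamma)/2},
\]
as one sees from the two cases $\phi\le\sqrt m$ and $\phi>\sqrt m$.
\end{proof}

\paragraph{Predicting when play can leave $B$.}
Let $t_0$ be the starting time in Proposition \ref{prop:transport}. For $a\notin B$ take $w^a$ and $\kappa_a$ from Lemma \ref{lem:structure}(b). There is a real number $\tau_a$, determined by the starting position, such that $\ip{w^a}{y}=\kappa_a(t-\tau_a)$ at every $(t,y)$ reached by playing profiles of $B$. Since $w^a$ sums to zero on each $\cS_i$, we have $\ip{w^a}{y}=-\sum_bw^a_b\Delta_b(y)$. As $w^a_a=1$,
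\[
\Delta_a(y)\ge|\kappa_a|\,|t-\tau_a|-Cf(y).
\]

Cut $[t_0,\theta]$ at those of the integers $\lfloor\tau_a\rfloor$ and $\lceil\tau_a\rceil$ that it contains. This gives at most $2|\cI|+1$ intervals. We treat them one after another, each with its right end as the deadline, and stop as soon as one of them ends with an outside action of bounded deficit. So it suffices to prove the proposition when no $\tau_a$ lies in $(t_0,\theta)$. Put $\mu(t)=\min\{t-t_0,\theta-t\}$. For some constant $\kappa>0$ we then have
\begin{equation}\label{eq:clock}
\Delta_a(y)\ge\kappa\mu(t)-Cf(y)\qquad(a\notin B)
\end{equation}
at every $(t,y)$, $t_0\le t\le\theta$, reached by playing profiles of $B$. All points considered below are of this kind.

\paragraph{Safe points.}
Using \eqref{eq:cramer}, define
\[
\cO'=\{\delta+Av_B(\delta):\delta\in\cO\},\qquad J=\max_{\delta\in\cO}\|v_B(\delta)\|_1 .
\]
The offsets in $\cO'$ lie in $q'\Z^{\cI}$ and are level on $B$. By Lemma \ref{lem:pass}(d), after discarding offsets, a completed $J$-pass turns $\cO$ into $\cO'$. Another one turns $\cO'$ back into $\cO$.

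Call $(t,y)$ \emph{safe} if $\mu(t)\ge\Lambda f(y)$. We fix the constant $\Lambda$ so large that the following hold at every safe point.
\begin{enumerate}
\item[(S1)] Every action outside $B$ has deficit at least $\kappa\mu(t)/2$, and $\kappa\mu(t)/2>2G$.
\item[(S2)] A $J$-pass that starts there with offsets $\cO$ or $\cO'$ is completed.
\end{enumerate}
For large $\Lambda$, (S1) follows from \eqref{eq:clock}. For (S2), the pass lasts at most $Cf(y)$ rounds by Lemma \ref{lem:duration}(a), where $C$ does not depend on $\Lambda$. At its end at least $(\Lambda-C)f(y)$ rounds remain, and all outside deficits are at least $(\kappa\Lambda/2-2GC)f(y)$. For large $\Lambda$ this excludes both alternatives in Lemma \ref{lem:pass}(b).

\begin{lemma}\label{lem:glide}
There are constants $\Lambda_0,\Lambda_1,K$ with the following property. From any position $(t_1,y_1,\cO')$ with $\mu(t_1)\ge\Lambda_1f(y_1)$, there is a $K$-move in $B$ to a position $(t_2,y_2,\cO')$ that is safe and satisfies $\theta-t_2\le\Lambda_0f(y_2)$.
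\end{lemma}

\begin{proof}
Run MWU in the subgame $B$ from $\tilde Y^{t_1}=y_1$. That is, sample from the weights restricted to $B$, and update all coordinates of the payoff vector. Let $\Prob^B$ be the law of this process. Put $\Lambda_0=1+\Lambda(1+NG)$ and
\[
\sigma=\min\{t\ge t_1:\theta-t\le\Lambda_0f(\tilde Y^t)\}\le\theta .
\]
Let $\Pi$ be the family of sequences of profiles, stopped at $\sigma$, along which
\begin{equation}\label{eq:typical}
|H_B(\tilde Y^t)-H_B(y_1)|\le C_1(t-t_1)^\gamma\qquad(t_1\le t\le\sigma).
\end{equation}
No member of $\Pi$ is an initial segment of another. By \eqref{eq:alltimes} we can choose $C_1$ so that $\Prob^B(\Pi)\ge1/2$. Put $\Lambda_1=\Lambda+\sup_{u\ge0}(\Lambda C_1u^\gamma-u)$.

We claim that along each $\pi\in\Pi$ the point $(t,\tilde Y^t)$ is safe for $t_1\le t\le\sigma$. This holds at $t_1$. Suppose it holds at $t-1<\sigma$. By (S1), all outside deficits are still positive at time $t$. So $H=H_B$ at $\tilde Y^t$, as it is at $y_1$. Then \eqref{eq:typical} and $f\ge1$ give
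\[
\Lambda f(\tilde Y^t)\le\Lambda f(y_1)+\Lambda C_1(t-t_1)^\gamma\le\Lambda_1f(y_1)+(t-t_1)\le t-t_0 .
\]
Since $t-1<\sigma$ and $f(\tilde Y^t)\le(1+NG)f(\tilde Y^{t-1})$, we also have
\[
\theta-t>\Lambda_0f(\tilde Y^{t-1})-1\ge(\Lambda_0-1)f(\tilde Y^{t-1})\ge\Lambda f(\tilde Y^t).
\]
This proves the claim. In particular, every $\pi\in\Pi$ satisfies (M1), (M2) and (M4), and ends at a point of the required kind.

It remains to find one that satisfies (M3). Let $\delta\in\cO'\cup\{0\}$. Since $\delta$ is level on $B$, the strategies of the full game at $\tilde Y^t+\delta$, conditioned on $B$, are exactly the strategies of the subgame at $\tilde Y^t$. By (S1), each agent's probability of choosing an action of $B$ at $\tilde Y^t+\delta$ is at least $(1+Ce^{-c\mu(t)})^{-1}$. Therefore, for $\pi\in\Pi$,
\[
\Prob_{y_1+\delta}(\pi)\ge\Prob^B(\pi)\prod_{t=t_0}^{\theta}\big(1+Ce^{-c\mu(t)}\big)^{-N}\ge c'\,\Prob^B(\pi).
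\]
The constant $c'>0$ does not depend on $\theta-t_0$, because $\mu$ takes each nonnegative integer value at most twice. Now \eqref{eq:markov} gives
\[
\err(t_1,y_1,\cO')\ge c'\sum_{\pi\in\Pi}\Prob^B(\pi)\,\err(t_1+|\pi|,\,y_1+Ae_\pi,\,\cO').
\]
So some $\pi\in\Pi$ satisfies (M3) with the constant $2/c'$.
\end{proof}

\paragraph{End of the proof of Proposition \ref{prop:transport}.}
By (S2) and Lemma \ref{lem:duration}(b), we can choose a constant $\Lambda_2\ge\Lambda$ such that a $J$-pass started with offsets $\cO$ and $\mu\ge\Lambda_2f$ is completed and ends with $\mu\ge\Lambda_1f$. We now proceed in three stages, and stop as soon as a $0$-pass is interrupted.
\begin{enumerate}
\item Perform $m$ consecutive $0$-passes, where $m$ is given by Lemma \ref{lem:duration}(c) for $\Lambda_2$. If all are completed, we reach $(t,y,\cO)$ with $t-t_0\ge\Lambda_2f(y)$.
\item If $\theta-t<\Lambda_2f(y)$, go to the next stage. Otherwise $\mu(t)\ge\Lambda_2f(y)$. Use a $J$-pass to change the offsets to $\cO'$, make the move of Lemma \ref{lem:glide}, and use another $J$-pass to change them back to $\cO$. The second $J$-pass starts at a safe point, so it is completed. It changes $f$ by at most a constant factor.
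\item In both cases we are now at a position $(t,y,\cO)$ with $\theta-t\le\Lambda_3f(y)$ for a constant $\Lambda_3$. Perform $0$-passes. They cannot go beyond the deadline, so by Lemma \ref{lem:duration}(c) one is interrupted after a bounded number of them.
\end{enumerate}
We have made a bounded number of moves in $B$, each with a bounded constant. The last is an interrupted $0$-pass with offsets $\cO$. By Lemma \ref{lem:pass}(b), their concatenation is the move required by Proposition \ref{prop:transport}. This completes the induction. \qed

\subsection{Proof of Theorem \ref{thm:overlap}}

\Overlap*

\begin{proof}
Let $p=q^D$. Let $s$ be a leading profile at $y$ and put $\delta=pAe_s\in q^D\Z^{\cI}$. There are only finitely many possible $\delta$, so constants that depend on $\delta$ are uniform in $y$.

The whole game $\cS$ is balanced. With $J=\|v_{\cS}(\delta)\|_1$, perform a $J$-pass in $\cS$ from $(0,y,\{\delta\})$ with deadline $L$. There are no outside actions, and the pass lasts at most $Cf_{\cS}(y)$ rounds. So it is completed whenever $L\ge C(1+r(y))$ for a large enough $C$. Its final offsets include $\delta+Av_{\cS}(\delta)$, which is level on $\cS$. The final error is thus at least $1$, and (M3) gives
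\[
1-P^L(y,F)+P^L(y+\delta,F)\ge1/K_1 .
\]
By \eqref{eq:prob}, play from $y$ begins with $p$ repetitions of $s$ with probability at least some $c'\in(0,1]$. Hence $P^{L+p}(y,F)\ge c'P^L(y+\delta,F)$. It follows that $P^L(y,F)-P^{L+p}(y,F)\le1-c'/K_1$. The constants do not depend on $F$, so this is the required bound.
\end{proof}

\section{Convergence of the Last Iterate}\label{app:last}

We continue to assume that the game is nondegenerate and that $A$ has integer entries.

\subsection{Fully Mixed Equilibria}

\begin{proposition}\label{prop:mixed}
Suppose that the equilibrium is fully mixed. Let $\gamma\in(1-1/D,1)$, and take $p$ from Theorem \ref{thm:overlap}. For all $t\ge1$ and all $y$ with $r(y)\le t^\gamma$,
\[
\|P^t(y,\cdot)-P^{t+p}(y,\cdot)\|_{\TV}\le Ct^{-(1-\gamma)/2},
\qquad \E_y\,\rho(X^t)\le Ct^{-(1-\gamma)^2/2}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:structure}(a), $D\ge2$, so $\gamma>1/2$. We may assume that $t$ is large. Let $L=\lceil C_1t^\gamma\rceil$, where $C_1\ge1$ is chosen below. Put $\ell=L+p$ and $n=\lfloor t/\ell\rfloor$. Then $n\le t^{1-\gamma}\le t^\gamma$, and $n\ge ct^{1-\gamma}$ once $C_1$ is fixed. We work on the countable set of states reachable from $y$.

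\emph{The decomposition.} Following the proof of the zero-two law \cite{OS70,Fog76}, define
\[
Q(z,z')=\min\{P^L(z,z'),P^{L+p}(z,z')\},\qquad W=\tfrac12(\mathrm{Id}+P^p),\qquad R=P^\ell-QW .
\]
We have $Q\le P^\ell$ and $QP^p\le P^\ell$, so $R\ge0$. Also $Q+R$ is a stochastic kernel. Let $(Z_k,M_k)$ be the Markov chain that starts at $(y,0)$ and moves from $(z,j)$ to $(z',j+1)$ with probability $Q(z,z')$, and to $(z',j)$ with probability $R(z,z')$. Since $W$ commutes with $P$,
\[
W^jP^\ell=P^\ell W^j=QW^{j+1}+RW^j .
\]
By induction on $k$ it follows that
\begin{equation}\label{eq:decomp}
P^{k\ell}(y,\cdot)=\E\big[W^{M_k}(Z_k,\cdot)\big],
\qquad\text{and hence}\qquad
P^t(y,\cdot)=\E\big[(P^{t-n\ell}W^{M_n})(Z_n,\cdot)\big].
\end{equation}

\emph{The counter $M_n$ is large.} Apply \eqref{eq:good} with $\lambda=(\log t)^2$, then Lemma \ref{lem:robinson}, and then the properties of $f_{\cS}$ stated after \eqref{eq:f}. They give a constant $C_2$, independent of $C_1$, such that
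\[
\Prob_y\big(r(Y^u)>C_2t^\gamma\big)\le Ct^{-3}\qquad(u\le t).
\]
For $k\le n$, \eqref{eq:decomp} shows that a state with the law of $Y^{k\ell}$ is obtained from $Z_k$ by playing at most $pn\le pt^\gamma$ further rounds. Each round changes $r$ by at most $2G$. Thus
\[
\Prob\big(r(Z_k)>(C_2+2Gp)t^\gamma\big)\le Ct^{-3}.
\]
Choose $C_1$ so that Theorem \ref{thm:overlap} applies with our $L$ to all states $z$ with $r(z)\le(C_2+2Gp)t^\gamma$. At these states $\sum_{z'}Q(z,z')\ge c$. So, except with probability $Ct^{-2}$, each of the first $n$ increments of $M_k$ has conditional mean at least $c$. Apply Azuma's inequality to the martingale $M_k-\sum_{j<k}\sum_{z'}Q(Z_j,z')$. It gives
\begin{equation}\label{eq:counter}
\Prob(M_n<cn/2)\le Ct^{-2}.
\end{equation}

\emph{Binomial averaging.} For $j\ge1$ we have $W^j=\sum_ib_iP^{pi}$, where $b_i=2^{-j}\binom ji$ and $b_i=0$ outside $0\le i\le j$. This sequence is unimodal, so
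\[
\sum_i|b_i-b_{i-1}|=2\max_ib_i\le C/\sqrt j .
\]
Consequently $\|W^j(z,\cdot)-W^jP^p(z,\cdot)\|_{\TV}\le C/\sqrt j$ for every $z$. With \eqref{eq:decomp} and \eqref{eq:counter}, this proves the first bound.

For the second, regard $\rho$ as a function of the state. Split the indices $i\ge0$ into blocks of length $h=\lceil\sqrt j\,\rceil$. The largest $b_i$ in a block is at most the average over the block plus the variation within it. So these maxima sum to at most $1/h+C/\sqrt j\le C/\sqrt j$. For a block starting at $i_0$, Theorem \ref{thm:average} gives
\[
\sum_{i=i_0}^{i_0+h-1}P^{pi}\rho(z)\le\sup_{z'}\sum_{u<ph}P^u\rho(z')\le Ch^\gamma .
\]
Hence $W^j\rho(z)\le Cj^{-(1-\gamma)/2}$ for every $z$. With \eqref{eq:decomp} and \eqref{eq:counter} we obtain
\[
\E_y\,\rho(X^t)\le Cn^{-(1-\gamma)/2}+Ct^{-2}\le Ct^{-(1-\gamma)^2/2}.\qedhere
\]
\end{proof}

\Periodic*

\begin{proof}
Apply Proposition \ref{prop:mixed} with $\gamma=1-2\beta$. The condition $r(y^0)\le t^\gamma$ holds for all large $t$.
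\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Call round $t$ \emph{regular} if $s^t$ is the only leading profile at both $Y^t$ and $Y^{t+1}$. Consecutive regular rounds have the same profile. In any network zero-sum game,
\begin{equation}\label{eq:regular}
\Prob(\text{round $t$ is not regular}\mid Y^t)\le C\rho(X^t).
\end{equation}
To see this, let $s$ be a leading profile at $Y^t$. If an action not in $s$ has deficit at most $2G$, then $\rho(X^t)\ge c$ by \eqref{eq:prob}, and the bound is trivial. Otherwise the round is regular unless $s^t\ne s$, which has probability at most $\rho(X^t)$.

\Main*

\begin{proof}
In this proof constants may depend on $y^0$, and we may assume that $t$ is large.

\emph{Statement 1.} Let $\lambda=(\log t)^2$ and $t_0=\lceil\sqrt t\,\rceil$. Let $\mathcal G$ be the event that the first $t$ rounds form a $\lambda$-path. By \eqref{eq:good}, $\Prob(\mathcal G)\ge1-C/t$. On $\mathcal G$, Lemma \ref{lem:drift}(b) with $B=\cS$ and Lemma \ref{lem:robinson} give, for every $a\notin B^*$ and $t_0\le u\le t$,
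\[
\Delta_a(Y^u)\ge c_0u-C-C\lambda u^{1-1/D}\ge c_0u/2>\lambda .
\]
So on $\mathcal G$ only profiles of $B^*$ are played in rounds $t_0,\dots,t-1$. Also, $X^t$ puts mass at most $Ce^{-ct}$ outside $B^*$, so $\rho(X^t)$ exceeds the impurity of $X^t$ conditioned on $B^*$ by at most $Ce^{-ct}$.

Starting from $Y^{t_0}$, any given sequence of profiles of $B^*$ is at most as likely in the full game as under MWU run in the subgame $B^*$. Writing $\E^{B^*}$ for the latter process, we conclude that
\[
\E\,\rho(X^t)\le\E\Big[\E^{B^*}_{Y^{t_0}}\,\rho(X^{t-t_0})\Big]+C/t .
\]
If $\dim B^*=0$, the first term is zero. Otherwise $B^*$ is a nondegenerate rational game of dimension $d\ge2$ with a fully mixed equilibrium. Put $\gamma=1-\sqrt{2\alpha}$, so that $1/2\le1-1/d<\gamma<1$. All deficits at $Y^{t_0}$ are at most $C\sqrt t\le(t-t_0)^\gamma$. Proposition \ref{prop:mixed}, applied to $B^*$, bounds the first term by $Ct^{-\alpha}$.

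\emph{Statement 3.} By statement 1 and \eqref{eq:regular}, round $u\ge1$ fails to be regular with probability at most $Cu^{-\alpha}$. Take a union bound over $t\le u\le t+n$.

\emph{Statement 2.} Let $n=\lceil\eta^{-1}\log(|\cI|/\varepsilon)\rceil$, so that $1\le n\le C\log(2/\varepsilon)$. If $n>t/2$, the claimed bound exceeds $1$ for a suitable $C$. Otherwise, with probability at least $1-Cnt^{-\alpha}$, all the rounds $t-n,\dots,t+n-1$ are regular, with a common profile $s$. On this event let $a$ be an action not in $s$. For $|u-t|\le n$, the deficit $\Delta_a(Y^u)$ is a positive affine function of $u$. Its slope is a nonzero integer, because the game is tie-free and $A$ has integer entries. Hence $\Delta_a(Y^t)>n$. By \eqref{eq:prob}, $\rho(X^t)<|\cI|e^{-\eta n}\le\varepsilon$.
\end{proof}

\section{Mixed Rounds Recur}\label{app:limits}

\Limits*

\begin{proof}
Constants may depend on $y^0$, and rationality is not needed.

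Suppose that $\rho(X^t)\to0$. By \eqref{eq:prob}, from some time on there is a unique leading profile and all other actions have deficits above $2G$. The leading profile $s$ is then constant, and $X^t\to e_s$. The strong law for bounded martingale differences gives $\frac1t\sum_{u<t}(e_{s^u}-X^u)\to0$ almost surely. So, outside a null set, $Y^t/t\to Ae_s$. Since $s$ is leading at $Y^t$ for all large $t$, it is leading at $Ae_s$. This means that $s$ is a pure equilibrium, a contradiction.

For the second claim, let $M$ be the number of rounds $t<T$ that are not regular. A regular round with profile $s$ changes $H$ by $\ip{e_s}{Ae_s}=0$. Let $x^*$ be the equilibrium, $B^*$ its support, and $f=f_{B^*}$. Since $H(Ax^*)=0$, for every profile $s$ we have
\[
\ip{x^*}{Ae_s}=-\ip{e_s}{Ax^*}=\sum_i\Delta_{s_i}(Ax^*)\ge0 .
\]
By Lemma \ref{lem:structure}(c), the inequality is strict if $s\notin B^*$. It follows from \eqref{eq:f} that $f(Y^t)\le C(1+M)$ for all $t\le T$.

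Consider a stretch of consecutive regular rounds before time $T$, with profile $s$. If $s\notin B^*$, then $f$ decreases by at least $c$ in each round. If $s\in B^*$, then $s$ is not an equilibrium of $B^*$, so the deficit of some action of $B^*$ decreases by at least $c$ in each round. That deficit is at most $Cf$ at the start of the stretch. In both cases the stretch has length at most $C(1+M)$.

There are at most $M+1$ maximal stretches, so $T\le C(1+M)^2$ on every sample path. By \eqref{eq:regular},
\[
C\sum_{t<T}\E\,\rho(X^t)\ge\E\,M\ge c\sqrt T-1 .\qedhere
\]
\end{proof}

\end{document}
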